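# What two-way fixed effects can absorb: minimax estimation of the marginal effect with trending regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the marginal effect $\nabla m$ in the panel model $y_{it}=m(X_{it})+\eta_i+\tau_t+u_{it}$. The $d$ strictly exogenous regressors need not be stationary, mixing or independent across units. They form any nearly balanced array in which, down to a resolution $b$, no unit or period is concentrated and the pooled sample has no holes. We show that, as $b\to0$, the fixed effects can absorb at most $d$ directions of the marginal effect. Suppose that $m$ has $s>1+d/2$ square-integrable derivatives, that $b$ is below an explicit power of $nT$, and that $n$ and $T$ are large enough to support this resolution. Then the minimax $L^2$ error modulo $k$ directions, for the worst array, has order $1$ if $k<d$, $(nT)^{-(s-1)/(2s+2d)}$ if $k=d$, and $(nT)^{-(s-1)/(2s+d)}$ if $k>d$. The last is the rate without fixed effects. One linear estimator is rate-optimal for every such array and every $k$. With a scalar regressor, consistency fails only if a strictly monotone transformation of the regressor is nearly additive in unit and time.

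*AMS subject classifications:* 62G08, 62C20, 62P20

*Keywords:* Age–period–cohort problem; Environmental Kuznets curve; Minimax rate; Panel data; Sumsets; Two-way fixed effects

## 1. Introduction

Nonparametric panel regression with fixed effects is well understood when the regressors behave regularly over units and time; see, e.g., [8,15,17,19]. Lee, Mukherjee and Ullah [13] estimate the marginal effect by a local within-transformation. In their Remark 2 they add time effects, and conjecture that the usual bias and variance survive when the regressors are stationary and identically distributed. They then fit the model with both effects to pollution and income in US states over several decades.

Income trends, however, and a trending regressor competes with the time effects. Vollebergh et al. [21] regard this as the fundamental identification problem for the environmental Kuznets curve. The simplest failure occurs when $X_{it}=a_i+f_t$. Every linear function of $X_{it}$ is then absorbed by the effects, which is the age–period–cohort indeterminacy [9,12]. It is natural to ask how much more can be lost when the regressors evolve in an arbitrary way.

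In this paper we show that no more directions can be lost than in that example. We condition on the regressors and use no model for them. We require a nearly balanced panel in which each unit and each period is spread out, and the pooled sample covers the region of interest, down to a resolution $b$.

More precisely, let $N=nT$ and let $m$ have integer Sobolev smoothness $s>1+d/2$. For $b\lesssim N^{-1/(2s+d)}$, Theorem 1 expresses the minimax error modulo $k$ directions, for each array, through a singular value of that array. Theorem 2, the main result, bounds all singular values beyond the first $d$, uniformly over arrays. Theorem 3 shows that the resulting rates are sharp when $b$ is small enough. Discarding $d$ directions restores consistency, at worst at the rate of a regression in $2d$ dimensions. Discarding $d+1$ restores Stone's rate [18]. For $d=1$, the conditions on $b$ can be met when $\max(n,T)\lesssim\min(n,T)^s$, up to logarithms. For larger $d$, the full set of sharp rates also needs $s>d^2$.

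As an application, Theorem 4 gives a dichotomy for a scalar regressor. Either the marginal effect can be estimated consistently, or an inverted U cannot be told apart from a rising or a falling curve.

Several lines of work are related. The uniqueness of additive representations of a monotone function of two arguments is classical [3], and functions that are additive in disguise are the exceptional case in the Elekes–Rónyai theorem [5]. Searching for transformations that make a table additive goes back to [1,11]. Penalized splines are used with fixed effects in [10], and in age–period–cohort models in [6]. The link between regularization, moduli of continuity and minimax risk, on which Theorem 1 builds, is developed in [4,14]. Our main proof uses the Plünnecke–Ruzsa inequality and versions of the counting and covering arguments of additive combinatorics [16,20]. To our knowledge, neither the bound on the number of absorbed directions nor the rates were known for general arrays.

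Section 2 defines the estimator and Section 3 states its properties. Section 4 discusses the mechanism and the limits of the results. Section 5 treats the Kuznets curve, and Section 6 concludes. All proofs are in the Appendix.

## 2. Two-way fixed-effect estimation and absorbed directions

We observe

$$y_{it}=m(X_{it})+\eta_i+\tau_t+u_{it},\qquad (i,t)\in\Omega\subset\{1,\dots,n\}\times\{1,\dots,T\}, \tag{1}$$

with nonrandom $X_{it}\in\mathcal X=[0,1]^d$. Entries outside $\Omega$ are missing, or have been trimmed because the regressor lies outside $\mathcal X$. We call units *rows*, periods *columns*, and $X=(X_{it})_{(i,t)\in\Omega}$ the *design*.

Let $\|\cdot\|$ be the $L^2(\mathcal X)$ norm and $\|g\|_s^2=\sum_{|\alpha|\le s}\|\partial^\alpha g\|^2$ the squared norm of the Sobolev space $H^s$. For arrays put $\|v\|_N^2=N^{-1}\sum_\Omega v_{it}^2$, and identify a function $g$ with the array $g(X_{it})$. Let $P$ be the orthogonal projection onto the arrays of the form $\eta_i+\tau_t$. The part of $g$ that survives the two-way within-transformation has squared size

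$$Q(g)=\|(I-P)g\|_N^2 .$$

Give $H^s$ the Hilbert norm

$$\|g\|_X^2=NQ(g)+\|g\|_s^2 .$$

For $s\ge2$, the gradient is a compact operator from this space to $L^2(\mathcal X;\mathbb R^d)$. Denote its singular values by $1\ge\lambda_1\ge\lambda_2\ge\cdots>0$ and its singular functions by $\psi_1,\psi_2,\dots$. Thus the $\psi_j$ are $\|\cdot\|_X$-orthonormal, their gradients are orthogonal, and $\|\nabla\psi_j\|=\lambda_j$. Adding $\psi_j$ to $m$ changes the marginal effect by $\lambda_j$, but changes the whole vector of transformed outcomes by at most one in Euclidean norm. A direction is *absorbed* if its $\lambda_j$ does not tend to zero. These quantities do not depend on the outcomes.

The estimator has two steps. First compute the spline

$$\tilde m=\arg\min_{g\in H^s}\ \min_{\eta,\tau}\ \sum_\Omega\{y_{it}-g(X_{it})-\eta_i-\tau_t\}^2+\|g\|_s^2 . \tag{2}$$

It is deliberately undersmoothed, so that weakly determined directions are not shrunk too much. Next divide $\mathcal X$ into cubes of side $h$. Let $V$ consist of the functions that are polynomials of degree less than $s$ on each cube, and let $\Pi$ be the $\|\cdot\|_N$-projection onto $V$. Define

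$$\hat\beta=\nabla\Pi\tilde m, \tag{3}$$

with the gradient taken cube by cube. This is the slope of a local polynomial fit to the values $\tilde m(X_{it})$. We take $h=1/\lfloor N^{1/(2s+d)}/C_0\rfloor$, where $C_0$ is a sufficiently large constant.

## 3. Statistical properties

A cube is a product of $d$ intervals of equal length, and $|A|$ is its volume. Fix $K\ge1$ and $\sigma>0$, and let $b\in(0,1]$.

**Assumption A.**

- (i) The integer $s$ exceeds $1+d/2$, and $\|m\|_s\le1$. The $\eta_i$ and $\tau_t$ are arbitrary.
- (ii) The error vector has mean zero and covariance matrix at most $\sigma^2I$.
- (iii) At least $9/10$ of each row and of each column belongs to $\Omega$.
- (iv) Each cube $A\subset\mathcal X$ of side at least $b$ contains at most $KT|A|$ entries $X_{it}$ of any row, and at most $Kn|A|$ of any column.
- (v) Each such cube contains at least $N|A|/K$ entries in total.

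Condition (ii) allows heteroskedasticity and weak dependence of the errors in both dimensions. Conditions (iii)–(v) can be checked on the observed regressors. A single unit or period need not cover $\mathcal X$, so early and late periods may have disjoint ranges.

For example, take $X_{it}=G(i/n,t/T)$, where both partial derivatives of the scalar function $G$ lie between positive constants. After trimming the two ends of its range and rescaling, (iii)–(v) hold with $b\asymp1/\min(n,T)$. Independent entries with densities bounded above and below satisfy them, with probability tending to one, for $b^d\asymp\log N/\min(n,T)$.

Define the minimax error modulo $k$ directions by

$$R_k(X)^2=\inf_{\dim W\le k}\ \inf_{\check\beta}\ \sup\ \mathbb E\operatorname{dist}(\check\beta-\nabla m,W)^2 .$$

Here $W$ is a subspace of $L^2(\mathcal X;\mathbb R^d)$ that may depend on $X$, and $\check\beta$ is any estimator. The supremum is over the functions, effects and error laws allowed by A(i)–(ii). Thus $R_0$ is the ordinary minimax error. Let

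$$r_N=N^{-(s-1)/(2s+d)}$$

be the optimal rate without fixed effects [18]. Unless stated otherwise, constants $c,C>0$ and those implied by $\asymp$ depend only on $d,s,K,\sigma,k$.

**Theorem 1.** *Let Assumption A hold with $b\le KN^{-1/(2s+d)}$. For each $k\ge0$ and all sufficiently large $N$,*

$$R_k(X)\asymp r_N+\lambda_{k+1}.$$

*The estimator (3) attains this order with $W=\operatorname{span}(\nabla\psi_1,\dots,\nabla\psi_k)$. Moreover, $\lambda_{k_0+1}\le Cr_N$ for some $k_0$ depending only on $d,s,K$.*

The next result needs no condition on $n$, $T$ and $b$ beyond Assumption A.

**Theorem 2.** *Under Assumption A, for every $k>d$,*

$$\lambda_k\le C\left\{N^{-1/\{2s+2d/(k-d)\}}+b^{1-d/k}\right\}^{s-1}. \tag{4}$$

*In particular, $\lambda_{d+1}\to0$ uniformly over designs as $N\to\infty$ and $b\to0$.*

Let $R_k^*$ be the supremum of $R_k(X)$ over the designs satisfying A(iii)–(v).

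**Theorem 3.** *Fix an integer $s>1+d/2$, and let $K$ exceed a constant depending only on $d$. Let $N\to\infty$ with $b\le KN^{-1/(2s+d)}$ and $\min(n,T)b^d/\log N\to\infty$.*

- *(a) For $k<d$, $R_k^*\asymp1$.*
- *(b) We have $R_d^*\to0$. If $b\le KN^{-(d+1)/(2s+2d)}$, then $R_d^*\asymp N^{-(s-1)/(2s+2d)}$.*
- *(c) For $k>d$, if $b\le KN^{-(d+2)/(4s+2d)}$, then $R_k^*\asymp N^{-(s-1)/(2s+d)}$.*

The condition on $b$ in (b) implies the one in (c). For $d=1$ and $b$ of order $1/\min(n,T)$, ignoring logarithms, Theorem 1 allows $\max(n,T)\lesssim\min(n,T)^{2s}$. The exponent $2s$ becomes $s$ for the rate in (b), and $(4s-1)/3$ for the rate in (c). For general $d$, these two rates require $s>d^2$ and $s>d(d+1)/2$, respectively, since $\min(n,T)\le N^{1/2}$.

**Remark 1** (*When nothing is lost*). Suppose that unit and time dummies explain at most half of the sample variance of every $v\in V$. Under the conditions of Theorem 1, its proof then gives $\lambda_1\le Cr_N$, because the projection $\Gamma$ used there has only the constants in its range. Hence $R_0(X)\asymp r_N$.

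## 4. Discussion

Theorem 2 rests on a comparison of dimensions. Suppose that $k$ functions are nearly absorbed, so that $\Psi(X_{it})\approx a_i+f_t$ for a map $\Psi:\mathcal X\to\mathbb R^k$. At resolution $\delta$, the image of $\Psi$ has at most about $\delta^{-d}$ points. Because rows and columns are spread out, this image is nearly closed under addition, and its $k$-fold sumset also has at most about $\delta^{-d}$ points. But independent gradients give $k$ arcs of the image with independent directions. Their sum fills a $k$-dimensional region, which has about $\delta^{-k}$ points. The Appendix makes this comparison quantitative.

The intermediate rate comes from an image that almost fills one extra dimension. For $d=1$, let $a_i+f_t$ range over a planar region, and let $\Psi$ be a spiral with $J$ turns through most of it. Let $X_{it}$ be the parameter of a nearby point on the spiral. Both coordinates of $J^{-s}\Psi$ have bounded Sobolev norm, and both are additive up to $J^{-s-1}$. They are hidden in the noise when $J\asymp N^{1/(2s+2)}$, although their slopes have order $J^{1-s}$.

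**Remark 2** (*Limits of the results*). Some dependence on $b$ is unavoidable. Take $X_{it}=i/n+t/T$, trimmed and rescaled, with $n\ge T$, so that $b\asymp1/T$. The unit effects absorb all functions of period $1/T$, a phenomenon known for age–period–cohort data with unequal intervals [6]. Hence $\lambda_k\ge cb^{s-1}$ for every fixed $k$, and the last claim of Theorem 1 fails if $b\gg N^{-1/(2s+d)}$. We do not claim that the exponent of $b$ in (4) is optimal. Also, for $d\ge2$, A(iv) requires each unit to vary in all $d$ dimensions. Without it, $X_{it}=(i/n,t/T)$ would lose every function of a single coordinate.

## 5. Application: Environmental Kuznets curve

Let $d=1$, with $y_{it}$ pollution and $X_{it}$ income. The question in [13,21] is whether $m$ rises and then falls. Along subsequences, the following two cases are exhaustive.

**Theorem 4.** *Let $d=1$ and $N\to\infty$, and let Assumption A hold with $b\le KN^{-1/(2s+1)}$.*

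*(a) If $\lambda_1\to0$, then $\mathbb E\|\hat\beta-m'\|^2\to0$, uniformly under A(i)–(ii).*

*(b) If $\lambda_1\ge\lambda_0>0$, then the following hold for large $N$, with constants that may also depend on $\lambda_0$.*

- *(i) $|\psi_1'|\ge c$ on $[0,1]$. Thus a strictly monotone transformation of $X_{it}$ is additive in $i$ and $t$, up to root mean square error $N^{-1/2}$.*
- *(ii) For each $\alpha\in(0,1/2]$, the unit ball of $H^s$ contains a fixed concave parabola with peak at $1/2$, a function with slope at least $c\alpha$ everywhere, and a function with slope at most $-c\alpha$ everywhere, with the following property. For suitable effects and iid $\mathcal N(0,\sigma^2)$ errors, the three laws of the data are within $\alpha/\sigma$ of each other in total variation.*
- *(iii) If $b\le KN^{-3/(4s+2)}$, then $R_1(X)\asymp r_N$.*

Under these assumptions, a trend in income is therefore not an obstacle in itself. The obstacle is that, on some monotone scale, all states move in parallel. This happens, for instance, when they share a common growth rate. The data then cannot locate a turning point, but they still determine the marginal effect, apart from one direction, at the usual rate under the condition in (iii). The quantity $\lambda_1$ that separates the two cases depends on the income data alone.

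## 6. Conclusions

For designs satisfying Assumption A with $b\to0$, unit and time effects absorb at most $d$ directions of a smooth marginal effect. When the resolution is fine enough, all but $d+1$ directions can be estimated at the rate that holds without fixed effects, and neither count can be reduced. The sharp dependence on $b$ in very lopsided panels remains open, as do the corresponding counts for unit-specific trends and interactive effects.

## Appendix

We write $\#F$ for cardinality, and $\ell F=F+\cdots+F$ for the $\ell$-fold sumset. Besides the Sobolev embedding theorem, we use three published results.

- *Polynomial approximation* [2, Ch. 4]. On a cube $A$ of side $h$, each $g\in H^s$ has a polynomial $v$ of degree less than $s$ such that $\sup_A|g-v|\le Ch^{s-d/2}\|D^sg\|_{L^2(A)}$ and $\|\nabla(g-v)\|_{L^2(A)}\le Ch^{s-1}\|D^sg\|_{L^2(A)}$.
- *The van Trees inequality* [7]. In a Gaussian linear model with information matrix $\mathcal I$ and prior density $\prod_j\cos^2(\pi\theta_j/2)$ on $[-1,1]^M$, the Bayes mean squared error for $a^\top\theta$ is at least $a^\top(\mathcal I+\pi^2I)^{-1}a$.
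- *The Plünnecke–Ruzsa inequality* [16,20]. If a finite nonempty subset $F$ of an abelian group has $\#(F-F)\le\kappa\,\#F$, then $\#(\ell F-\ell F)\le\kappa^{2\ell}\#F$.

**Lemma 1.** *Under the conditions of Theorem 1, for $v\in V$ and $g\in H^s$,*

$$\|\nabla v\|\le Ch^{-1}\|v\|_N,\qquad \|(I-\Pi)g\|_N\le Ch^s\|g\|_s,\qquad\|\nabla g-\nabla\Pi g\|\le Ch^{s-1}\|g\|_s .$$

*In addition, $\operatorname{tr}(\Pi P\Pi)\le C$.*

**Proof.** On an $h$-cube $A$, the modulus of a polynomial of degree less than $s$ is at least half its supremum on some subcube of side $ch$. This side exceeds $b$ when $C_0$ is large. Hence A(v) gives $h^d\sup_A|v|^2\le C\|v1_A\|_N^2$. The first inequality follows by equivalence of norms on polynomials.

Let $v$ be the piecewise polynomial approximation to $g$. By A(iv), $\|g-v\|_N\le Ch^s\|g\|_s$, which gives the second inequality. The third follows from $g-\Pi g=(g-v)-\Pi(g-v)$.

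Choose a $\|\cdot\|_N$-orthonormal basis of $V$ whose members $\phi$ are each supported on one cube. Then $\sup|\phi|\le Ch^{-d/2}$. By A(iv), all row and column averages of $|\phi|$ are at most $Ch^{d/2}$.

Write an additive array as $z_{it}=\eta_i+\tau_t$ with $\sum_t\tau_t=0$, and put $\omega^2=n^{-1}\sum\eta_i^2+T^{-1}\sum\tau_t^2$. Its mean square over the complete table is $\omega^2$. By A(iii), the missing entries contribute at most $\omega^2/5$. Thus

$$|\langle\phi,z\rangle_N|\le Ch^{d/2}\omega\le Ch^{d/2}\|z\|_N ,$$

so $\|P\phi\|_N^2\le Ch^d$. Sum over the at most $Ch^{-d}$ basis functions. $\square$

The next two lemmas concern a map $\Psi\in H^s(\mathcal X;\mathbb R^k)$, with $k\ge1$, and numbers $b\le\delta\le w\le1$ such that

$$\int_{\mathcal X}D\Psi\,D\Psi^\top=I_k,\qquad\|\Psi_j\|_s\le w^{1-s},\qquad Q(\Psi_j)\le\delta^2\quad(j\le k). \tag{A.1}$$

Partition $\mathcal X$ into congruent cubes of side in $[w,2w]$, called *blocks*. Partition each block into congruent cubes of side in $[\delta,2\delta]$, called *cells*. For a block $B$ put

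$$G_B^2=1+\frac1{|B|}\int_B\left(|D\Psi|^2+w^{2s-2}|D^s\Psi|^2\right).$$

The average of $G_B^2$ over blocks is at most $C$. Since $s-1-d/2\ge1/2$, the Sobolev embedding, rescaled to $B$, gives

$$|D\Psi(x)|\le CG_B,\qquad|D\Psi(x)-D\Psi(x')|\le CG_B(|x-x'|/w)^{1/4}\qquad(x,x'\in B). \tag{A.2}$$

**Lemma 2.** *Under A(iii)–(v) and (A.1), there are a finite set $\Lambda\subset\mathbb R^k$ and a number $1\le L\le C\delta^{-d}$ such that:*

- *(a) $\#(\ell\Lambda)\le C_\ell L$ for every $\ell\ge1$;*
- *(b) $\int_{\mathcal X}\operatorname{dist}(\Psi(x),\Lambda)^2dx\le C\delta^2$;*
- *(c) for every $z\in\mathbb R^k$, $\ N^{-1}\#\{(i,t)\in\Omega:|\Psi(X_{it})-z|\le\delta\}\le C/L+C\delta^{-2}\sum_jQ(\Psi_j)$.*

**Proof.** Write $\Psi(X_{it})=a_i+f_t+e_{it}$, where $N^{-1}\sum_\Omega|e_{it}|^2=\sum_jQ(\Psi_j)\le k\delta^2$. With sums over observed entries, put

$$\rho_i^2=T^{-1}\sum_t|e_{it}|^2,\qquad\tilde\rho_t^2=n^{-1}\sum_i|e_{it}|^2 .$$

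Let $M$ be a large constant. A row is *regular* if $\rho_i\le M\delta$, and a column is regular if $\tilde\rho_t\le M\delta$. A cell is *calm* if its block has $G_B\le M$. By (A.2), $\Psi$ varies by at most $C\delta$ on a calm cell.

By Markov's inequality and A(iv), we can choose $M$ so that at least 99% of rows and of columns are regular, and at most 1% of any row or column lies in cells that are not calm. Call an entry *good* if it is observed, lies in a calm cell, and has $|e_{it}|\le10\max(\rho_i,\tilde\rho_t)$. In every row and every column, regular or not, at least 88% of the entries are good.

Round $a_i$ and $f_t$ to nearest points $\bar a_i$ and $\bar f_t$ of the lattice $\delta\mathbb Z^k$. Let $E$ and $F$ be the sets of rounded values of the regular rows and regular columns. Let $p$ be the largest of the fractions

$$n^{-1}\#\{i\text{ regular}:\bar a_i=a\},\qquad T^{-1}\#\{t\text{ regular}:\bar f_t=f\},$$

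over all $a$ and $f$, and put $L=1/p$. By symmetry, assume that the maximum is attained by columns, at a value $f^*$. Note that $\#F\ge0.99L$.

For a lattice point $z$, let $\mu(z)$ be the total volume of the calm cells on which $\Psi$ comes within $(10M+\sqrt k)\delta$ of $z$. Each cell is counted for at most $C$ lattice points, so

$$\sum_z\mu(z)\le C,\qquad\#\{z:\mu(z)>0\}\le C\delta^{-d}. \tag{A.3}$$

The cell of a good entry with regular row and column is counted in $\mu(\bar a_i+\bar f_t)$. Hence A(iv) gives the following implication.

$(*)$ If a fraction $\gamma$ of one row, or of one column, consists of such entries with $\bar a_i+\bar f_t=z$, then $\mu(z)\ge\gamma/K$.

*Step 1: most rows take few values.* Consider the $pT$ regular columns with value $f^*$. At most 12% of their entries are not good. So at most 24% of rows have fewer than $pT/2$ good entries in these columns. Let $\mathcal R$ be the set of remaining regular rows. Then $\#\mathcal R\ge3n/4$, and $(*)$ gives $\mu(\bar a_i+f^*)\ge p/(2K)$ for $i\in\mathcal R$. By (A.3), $\bar a_i$ takes at most $C_1L$ values on $\mathcal R$.

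*Step 2: $F$ has few differences.* Fix regular columns $t,t'$. At least $(0.75-0.24)n\ge n/2$ rows of $\mathcal R$ are good in both. Values taken by fewer than $pn/(4C_1)$ of these rows account for at most $n/4$ rows. No value accounts for more than $pn$ rows. Hence at least $L/4$ values $a$ are each taken by at least $pn/(4C_1)$ of these rows.

For every such $a$, $(*)$ shows that $a+\bar f_t$ and $a+\bar f_{t'}$ belong to

$$\mathcal A=\{z:\mu(z)\ge p/(4C_1K)\}.$$

By (A.3), $\#\mathcal A\le CL$ and $L/4\le\#\mathcal A\le C\delta^{-d}$. Every element of $F-F$ has at least $L/4$ representations as a difference of elements of $\mathcal A$. Therefore

$$\#F\le\#(F-F)\le4(\#\mathcal A)^2/L\le CL\le C\#F .$$

The Plünnecke–Ruzsa inequality now yields

$$\#(\ell F-\ell F)\le C_\ell L. \tag{A.4}$$

*Step 3: covering all rows and columns.* For any row $i$, consider the cells containing its good entries in regular columns. By A(iv), their total volume is at least $0.87/K$. Go through the rows in increasing order of $\rho_i$, and keep a row if its cells are disjoint from those of all rows kept so far. At most $2K$ rows are kept. Let $E_0$ be the set of their rounded values.

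Every row $i$ shares a cell with a kept row $j$ such that $\rho_j\le\rho_i$. So there are regular columns $t,t'$ with

$$|a_i+f_t-a_j-f_{t'}|\le C(\delta+\rho_i).$$

The same argument applies to columns, and gives a lattice set $F_0$ with at most $2K$ points. Thus, for all $i$ and $t$,

$$\operatorname{dist}(a_i,E_0+F-F)\le C(\delta+\rho_i),\qquad\operatorname{dist}(f_t,F_0+E-E)\le C(\delta+\tilde\rho_t). \tag{A.5}$$

For regular rows, the first bound implies $E\subset E_1+F-F$, where $E_1$ consists of the at most $C$ lattice points within $C\delta$ of $E_0$. Define

$$\Lambda=(E_0+F-F)+(F_0+E-E).$$

It is covered by at most $C$ translates of $3F-3F$, so (a) follows from (A.4).

*Step 4: proof of (b) and (c).* By (A.5),

$$\operatorname{dist}(\Psi(X_{it}),\Lambda)\le C(\delta+\rho_i+\tilde\rho_t)+|e_{it}|,$$

and the squared $\|\cdot\|_N$-norm of the right side is at most $C\delta^2$. If $x$ and $X_{it}$ lie in the same cell of a block $B$, then $|\Psi(x)-\Psi(X_{it})|\le CG_B\delta$. Average over the entries in that cell, bound their number from below by A(v), and integrate over $x$. This gives (b).

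For (c), the entries with an irregular row or with $|e_{it}|>\delta$ form a fraction at most $C\delta^{-2}\sum_jQ(\Psi_j)$. Every other entry counted in (c) has a regular row with $\bar a_i$ within $C\delta$ of $z-f_t$. Each column has at most $Cpn$ such entries. $\square$

**Lemma 3.** *If (A.1) holds and a finite set $\Lambda$ satisfies Lemma 2(b), then $\#(k\Lambda)\ge c(w/\delta)^k$.*

**Proof.** Put

$$H_B^2=G_B^2+\frac1{\delta^2|B|}\int_B\operatorname{dist}(\Psi,\Lambda)^2 .$$

The average of $H_B^2$ over blocks is at most $C$. For a unit vector $\theta\in\mathbb R^k$ we have $\int|D\Psi^\top\theta|^2=1$. So on some block $B$ the mean of $|D\Psi^\top\theta|^2$ is at least $H_B^2/C$. Hence there are $x\in B$ and a coordinate vector $\xi\in\mathbb R^d$ such that $v=D\Psi(x)\xi/H_B$ satisfies $|\theta^\top v|\ge c$. By (A.2), also $|v|\le C$.

Apply this $k$ times, each time taking $\theta$ orthogonal to the vectors $v$ already found. We obtain $B_j,x_j,\xi_j,v_j$, and write $H_j=H_{B_j}$. The matrix with columns $v_j$ is bounded, and its determinant is bounded away from zero. Thus, for some $c_1>0$,

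$$\Big|\sum_jt_jv_j\Big|\ge2c_1\sum_j|t_j|\qquad(t\in\mathbb R^k). \tag{A.6}$$

By (A.2), for a small constant $\kappa$, we have $|D\Psi\,\xi_j-H_jv_j|\le c_1H_j$ on a subcube of $B_j$ of side $\kappa w$ containing $x_j$. The mean of $\operatorname{dist}(\Psi,\Lambda)^2$ on this subcube is at most $CH_j^2\delta^2$. By Fubini's theorem, the same bound holds on some segment of length $\kappa w$ in it, parallel to $\xi_j$. On at least half of that segment, $\operatorname{dist}(\Psi,\Lambda)\le C_2H_j\delta$. Choose in this part a maximal $(3C_2/c_1)\delta$-separated set $Y_j$. Then $\#Y_j\ge cw/\delta$.

Let $z(y)$ be a point of $\Lambda$ nearest to $\Psi(y)$. We claim that the sums

$$z(y_1)+\cdots+z(y_k),\qquad y_j\in Y_j, \tag{A.7}$$

are all distinct. Take two different tuples, with $y_j-y_j'=t_j\xi_j$, and let $\mathcal J=\{j:t_j\ne0\}$. Integrating along the segments and using (A.6),

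$$\Big|\sum_{j\in\mathcal J}\{\Psi(y_j)-\Psi(y_j')\}\Big|\ge c_1\sum_{j\in\mathcal J}|t_j|H_j\ge3C_2\delta\sum_{j\in\mathcal J}H_j .$$

Replacing $\Psi$ by $z$ changes the left side by at most $2C_2\delta\sum_{j\in\mathcal J}H_j$. The terms with $j\notin\mathcal J$ cancel exactly. This proves the claim and the lemma. $\square$

**Proof of Theorem 1.** *Upper bound.* Let $Sg=(I-P)g$, viewed as a map from $(H^s,\|\cdot\|_X)$ to Euclidean $\mathbb R^\Omega$. Its norm is at most one. The normal equations for (2) give $\tilde m-m=q+e$, where $\langle q,g\rangle_X=-\langle m,g\rangle_s$ for all $g$, and $e=S^*u$. Thus $\|q\|_X\le1$. By A(ii), for every Hilbert–Schmidt operator $\mathcal L$ on this space,

$$\mathbb E\|\mathcal Le\|^2\le\sigma^2\|\mathcal L\|_{HS}^2,\qquad\mathbb E\|\Pi(I-P)e\|_N^2\le\sigma^2\dim V/N\le Ch^{2s}. \tag{A.8}$$

Let $U$ be the projection onto $W^\perp$, and put $\varrho=\lambda_{k+1}+h^{s-1}$. Since $\|U\nabla g\|\le\lambda_{k+1}\|g\|_X$, Lemma 1 gives

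$$\|U\nabla\Pi g\|\le C\varrho\|g\|_X. \tag{A.9}$$

Hence the bias $U(\nabla\Pi m-\nabla m+\nabla\Pi q)$ has norm at most $C\varrho$.

For the noise, let $\Gamma$ project onto the span of the eigenvectors of $\Pi P\Pi$ with eigenvalues above $1/2$. By Lemma 1, its rank is at most a constant $k_0$. The identity $\Pi-\Pi P\Pi=\Pi(I-P)+\Pi P(I-\Pi)$ gives

$$\|(\Pi-\Gamma)g\|_N\le2\|\Pi(I-P)g\|_N+2\|\Pi P(I-\Pi)g\|_N. \tag{A.10}$$

As $\|\Pi P\|_{HS}^2=\operatorname{tr}(\Pi P\Pi)\le C$, the map $g\mapsto\Pi P(I-\Pi)g$ has Hilbert–Schmidt norm at most $Ch^s$. So (A.8), (A.10) and Lemma 1 give

$$\mathbb E\|\nabla(\Pi-\Gamma)e\|^2\le Ch^{2s-2}.$$

Since $N^{-1/2}\le Ch^s$, (A.10) also gives $\|\nabla(\Pi-\Gamma)g\|\le Ch^{s-1}\|g\|_X$. With (A.9), this shows that $U\nabla\Gamma$ has norm at most $C\varrho$. Its rank is at most $k_0$, so $\mathbb E\|U\nabla\Gamma e\|^2\le C\varrho^2$ by (A.8). This proves the upper bound.

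On the subspace $\{\Gamma g=0\}$, of codimension at most $k_0$, the same estimates give $\|\nabla g\|\le Ch^{s-1}\|g\|_X$. Hence $\lambda_{k_0+1}\le Cr_N$.

*Lower bound.* Suppose that $g_1,\dots,g_M$ have orthogonal gradients of norm at least $r$. Suppose also that $g_\theta=\sum\theta_jg_j$ satisfies $NQ(g_\theta)\le C|\theta|^2$, and that $\|g_\theta\|_s\le1$ on $[-1,1]^M$. Take $m=g_\theta$, effects equal to $-Pg_\theta$, and iid $\mathcal N(0,\sigma^2)$ errors. The information matrix for $\theta$ is at most $CI$.

If $\dim W\le k$, then $W^\perp\cap\operatorname{span}(\nabla g_j)$ contains $M-k$ orthonormal vectors $v$. For each of them, $\langle\nabla m,v\rangle=a^\top\theta$ with $|a|\ge r$. Summing the van Trees inequality over these vectors gives

$$R_k(X)^2\ge c(M-k)r^2 .$$

The choice $g_j=\psi_j/\sqrt{k+1}$, $j\le k+1$, yields $R_k(X)\ge c\lambda_{k+1}$. Next take one smooth bump of height $ch^s$ inside each $h$-cube. Then $M=h^{-d}$ and $r^2\asymp h^{2s-2+d}$, and A(iv) gives $NQ(g_\theta)\le CNh^{2s+d}|\theta|^2\le C|\theta|^2$. This yields $R_k(X)\ge cr_N$. $\square$

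**Proof of Theorem 2.** Put

$$\Psi=(\psi_1/\lambda_1,\dots,\psi_k/\lambda_k),\qquad w=\lambda_k^{1/(s-1)},\qquad\delta=\max(b,N^{-1/2}w^{1-s}). \tag{A.11}$$

If $\delta\le w$, then (A.1) holds, and Lemmas 2 and 3 give

$$c(w/\delta)^k\le\#(k\Lambda)\le C\delta^{-d}.$$

Thus $w^k\le C\delta^{k-d}$. If $\delta>w$, this inequality holds trivially, since $w\le1$.

When $\delta=b$, it gives $w\le Cb^{1-d/k}$. Otherwise it gives $w^{s(k-d)+d}\le CN^{-(k-d)/2}$. These are the two terms of (4). $\square$

**Proof of Theorem 3.** The upper bounds follow from Theorems 1 and 2, using (4) with $k=d+1$ and $k=d+2$. By Theorem 1, it remains to find an admissible design with $\lambda_d\ge c$, and another with $\lambda_{d+1}\ge cN^{-(s-1)/(2s+2d)}$.

Let $D\in\{d,d+1\}$. Draw all $a_i$ and $f_t$ independently and uniformly from $[0,1]^D$, and put $Z_{it}=a_i+f_t$. With $\gamma=1/(100D)$, let $\mathcal Z_0=[\gamma,2-\gamma]^D$ and $\mathcal Z_1=[2\gamma,2-2\gamma]^D$. Given $a_i$, or given $f_t$, the variable $Z_{it}$ has density at most one and lies in $\mathcal Z_1$ with probability at least $0.96$. Its unconditional density is at least $\gamma^D$ on $\mathcal Z_0$.

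*First design.* Take $D=d$. Observe $(i,t)$ when $Z_{it}\in\mathcal Z_0$, and obtain $X_{it}$ by rescaling $\mathcal Z_0$ to $\mathcal X$. Linear functions have $Q=0$, so $\lambda_d\ge c$.

*Second design.* Take $D=d+1$, and let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. There is a smooth embedding

$$\Phi:\mathbb T^d\times[0,2]\to\mathcal Z_0\quad\text{with}\quad\Phi(\mathbb T^d\times[1/4,3/4])\supset\mathcal Z_1 .$$

Indeed, start with a tubular neighborhood of a torus embedded as a hypersurface in $\mathbb R^{d+1}$. Translate it so that the image of $\mathbb T^d\times[1/4,3/4]$ contains a small cube around the origin. Then apply $z\mapsto1+(1-\gamma)\tanh(Cz)$ to each coordinate, with $C$ large.

Let $J=\lceil N^{1/(2s+2d)}\rceil$ and $\chi(x)=\sum_{j=1}^dJ^{1-j}x_j$. Define

$$\Theta(x,\zeta)=(Jx\bmod1,\ \chi(x)+\zeta),\qquad x\in[0,1)^d,\quad0\le\zeta<J^{-d}.$$

Write $x=(\omega+\nu)/J$ with $\omega\in[0,1)^d$ and $\nu\in\{0,\dots,J-1\}^d$. Then $\chi(x)=\sum_jJ^{-j}\omega_j+\sum_jJ^{-j}\nu_j$. The first sum lies in $[0,1/(J-1)]$. The second runs exactly once through the multiples of $J^{-d}$ in $[0,1)$. So for $J\ge5$, the map $\Theta$ is injective, has Jacobian $J^d$, and its image contains $\mathbb T^d\times[1/4,3/4]$.

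Observe $(i,t)$ when $Z_{it}=\Phi(\Theta(x,\zeta))$ for some $(x,\zeta)$, and set $X_{it}=x$.

For a unit vector $\theta\in\mathbb R^{d+1}$, put $g_\theta(x)=J^{-s}\theta^\top\Phi(Jx,\chi(x))$. Then $\|g_\theta\|_s\le C$, and $g_\theta(X_{it})$ is within $CJ^{-s-d}$ of the additive array $J^{-s}\theta^\top Z_{it}$. Hence $\|g_\theta\|_X\le C$. On each cube of the grid of side $1/J$, the point $Jx$ sweeps the torus once, and $\chi(x)=x_1+O(1/J)$. Therefore, uniformly in $\theta$,

$$J^{2s-2}\|\nabla g_\theta\|^2=\int_0^1\!\!\int_{\mathbb T^d}|\nabla_\omega\,\theta^\top\Phi(\omega,v)|^2\,d\omega\,dv+O(1/J).$$

The integral is positive for every $\theta$. Otherwise a compact $d$-manifold without boundary would be embedded in a hyperplane of $\mathbb R^{d+1}$, which is impossible. The min–max principle gives $\lambda_{d+1}\ge cJ^{1-s}$.

*Admissibility.* In both designs, the values of $Z_{it}$ that lead to a cube $A$ form a subset of $\mathcal Z_0$ with volume between $c|A|$ and $C|A|$. These constants depend only on $d$. So the probability of an observed entry in $A$ is at most $C|A|$ given $a_i$ or given $f_t$, and at least $c|A|$ unconditionally. It follows that the probability given $a_i$ is at least $c|A|/2$ on a set of $a_i$ whose probability is bounded below.

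Entries of a row are independent given $a_i$, and entries of a column are independent given $f_t$. Apply Chernoff's bound to the numbers of missing entries, to the row and column counts in each cube of a grid with side in $[b/4,b/2]$, and to the number of rows whose $a_i$ lies in the set just described. The total failure probability is at most

$$CNb^{-d}\exp\{-c\min(n,T)b^d\}\to0 .$$

Every cube of side at least $b$ contains, and is contained in, a union of grid cubes of comparable volume. Hence some realization satisfies A(iii)–(v) when $K$ exceeds a constant depending only on $d$. $\square$

**Proof of Theorem 4.** Part (a) is Theorem 1 with $k=0$.

For (b)(i), let $\Psi=\psi_1/\lambda_1$ and $w=\lambda_1^{1/(s-1)}\ge c$. For any fixed small $\delta$, (A.1) holds with $k=1$ once $N$ is large. Lemmas 2(a) and 3 give $L\ge c/\delta$. By Lemma 2(c), the fraction of entries with $\Psi(X_{it})$ within $\delta$ of a given point is at most $C\delta+C/(N\delta^2)$.

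The derivative $\Psi'$ has bounded $1/4$-Hölder norm. Suppose that $|\Psi'(x)|\le r^{1/4}$ at some $x$. Then $\Psi$ stays within $\delta=Cr^{5/4}$ of $\Psi(x)$ on an interval of length $r$. By A(v),

$$r/K\le Cr^{5/4}+CN^{-1}r^{-5/2}.$$

This is false for a small enough constant $r$ and large $N$, which proves (i).

For (ii), choose the sign so that $\psi_1'\ge c$. Take $m_0(x)=-c'\alpha(x-1/2)^2$ with $c'$ small, and $m_\pm=m_0\pm\alpha\psi_1$. These lie in the unit ball and have the stated slopes. Use zero effects with $m_0$, and effects $\mp\alpha P\psi_1$ with $m_\pm$. As $NQ(\psi_1)\le1$, the three mean vectors are within $2\alpha$ of each other in Euclidean norm. The total variation distances are thus at most $2\alpha/(\sigma\sqrt{2\pi})\le\alpha/\sigma$.

For (iii), use (A.11) with $k=2$. We claim that $w^{3/2}\le C\delta$. We may assume $\delta\le w^{3/2}$, so that (A.1) holds. There are at most $1/w$ blocks, so in the proof of Lemma 3 every block has $H_B\delta\le Cw^{-1/2}\delta\le Cw$.

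Since $|\Psi_1'|\le C$, the at least $c(w/\delta)^2$ sums (A.7) have first coordinates in an interval of length $C_3w$. Every block also contains a point whose image is within $Cw$ of $\Lambda$. Since $|\Psi_1'|\ge c$, the set $\Lambda$ therefore contains at least $c/w$ points whose first coordinates are more than $C_3w$ apart. Translating the sums by these points gives disjoint subsets of $3\Lambda$. By Lemma 2(a),

$$cw/\delta^2\le\#(3\Lambda)\le C/\delta .$$

Thus $w\le C\delta$, and the claim follows. It gives $w\le C\{b^{2/3}+N^{-1/(2s+1)}\}$, so $\lambda_2\le Cr_N$. Theorem 1 completes the proof. $\square$
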